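\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathbf F}
\newcommand{\est}{\widehat\theta_T}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\overline{\mathrm{co}}\,}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\dimP}{\dim_{\mathrm P}}
\DeclareMathOperator{\dist}{dist}
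\DeclareMathOperator{\diam}{diam}

\title{Shortening Optimal Confidence Intervals\\ via Sets without Arithmetic Progressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganguly and Sutter build an exponentially accurate confidence interval from a moderate deviation rate function, and prove that it is minimal on every scale coarser than its own length. This paper asks by what factor, and at how many parameter values, the interval can be shortened without losing exponential accuracy. For regular $d$-dimensional models we characterize, to arbitrary precision, all attainable asymptotic lengths. The largest Hausdorff dimension of a set on which the length can be multiplied by $\kappa<1$ is exactly $d-1+D(\kappa)$, where $D(\kappa)$ is the largest dimension of a set of reals that avoids approximate three-term arithmetic progressions, with a tolerance determined by $\kappa$. We show that $D$ vanishes up to $\kappa=1/2$ and equals $\log 2/\log\frac{4\kappa-1}{2\kappa-1}$ for $1/2<\kappa<(1+\sqrt5)/4$. Finding the order of $1-D(\kappa)$ as $\kappa\to1$ is equivalent to finding the order of the logarithm of the optimal density in Roth's theorem. We also determine the maximal dimension when a locally uniform error rate is imposed in addition.
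\end{abstract}

\section{Introduction}

A confidence interval for a cost $J(\theta)$ is judged by its error probability and by its length. When errors are expensive, it is natural to let the error probability decay with the amount of data $T$. Ganguly and Sutter \cite{GS} call an interval $\I_T$ \emph{exponentially accurate}, with rate $r>0$ and speed $1\ll b_T\ll T$, if
\begin{equation}\label{eq:acc}
\limsup_{T\to\infty}\frac1{b_T}\log\PP_\theta\big(J(\theta)\notin\I_T\big)\le-r\qquad\text{for every }\theta\in\Theta .
\end{equation}
They obtain such an interval $\I_T^\star$ by optimizing $J$ over the parameters that are compatible with an estimator, where compatibility is measured by the rate function of a moderate deviation principle (MDP). The length of $\I_T^\star$ is of order $1/a_T$, where $a_T=\sqrt{T/b_T}$.

Their minimality theorem compares intervals after magnification by a factor $o(a_T)$. It therefore does not distinguish $\I_T^\star$ from an interval of three quarters its length. Since \eqref{eq:acc} is imposed one parameter at a time, a gain of this kind is possible at some parameters. We ask how the size of the gain trades off against the size of the set on which it occurs.

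Let $E_\kappa$ be the set of parameters at which a given exponentially accurate interval is asymptotically at most $\kappa$ times as long as $\I_T^\star$. The interval may be any measurable function of the data. For a regular model with $\Theta\subset\R^d$ our answers are as follows.

\begin{enumerate}
\item \emph{Complete class}: Fix an increasing sequence of closed submodels, select the first one that is compatible with the data, and use the construction of \cite{GS} inside it. Up to an arbitrarily small loss, no exponentially accurate interval is shorter than the intervals of this form.

\item \emph{Sharp dimension}: The largest possible Hausdorff dimension of $E_\kappa$ is $d-1+D(\kappa)$. Here $D(\kappa)=0$ for $\kappa\le1/2$. For $\kappa>1/2$, it is the largest dimension of a set of reals in which any three points determine two gaps with the shorter at most $2\kappa-1$ times the longer. The function $D$ does not depend on the model, on $r$ or on $b_T$.

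\item \emph{Value of the dimension}: We compute $D(\kappa)$ for $\kappa<(1+\sqrt5)/4\approx0.809$; for instance, $D(3/4)=1/2$. At the other end,
\[
1-D(1-1/N)\asymp\frac{\log(N/r_3(N))}{\log N},
\]
where $r_3(N)$ is the largest size of a subset of $\{1,\dots,N\}$ without a three-term arithmetic progression.

\item \emph{Effect of uniformity}: If the interval must also have rate $\lambda^2r$ uniformly on compact sets, the maximal dimension jumps from $d-1$ to $d-1+D(\kappa)$ at $\kappa=(1+\lambda)/2$.
\end{enumerate}

\noindent\textbf{Further related work.}
Optimality of the leading constant in the moderate deviation regime is known against restricted competitors. Bennouna and Van Parys \cite{BV} prove it for one-sided bounds on a finite alphabet, within a class of smooth predictors. Ermakov \cite{Er} proves local minimax bounds. Ming, Ramdas, Shen, Wang and Waudby-Smith \cite{MRSWW} obtain the sharp width for a bounded mean among intervals that are valid under every law at every sample size. Each of these formulations excludes the exceptional sets studied here. We assume only \eqref{eq:acc}.

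Exceptional sets have a long history in point estimation. Hodges's example shows that they exist, and Le Cam \cite{LC} and Bahadur \cite{Ba} showed that they are Lebesgue null. Our change of measure is the one used by Bahadur. Vovk \cite{Vo} showed that, for a notion of efficiency based on tail probabilities, the exceptional sets are countable in dimension one. Kabaila \cite{Ka} gave an interval version of Hodges's example. We know of no earlier sharp relation between the amount of superefficiency and the dimension of the set where it occurs, and of no earlier link with arithmetic progressions. The use of closed exhaustions and Baire's theorem for pointwise guarantees goes back at least to Dembo and Peres \cite{DP}. Selecting the simplest model in a confidence region appears in Donoho \cite{Do}.

Sets that avoid approximate progressions were introduced by Fraser, Saito and Yu \cite{FSaY}, and $D$ turns out to be a reparametrization of their extremal function for three terms. The comparison of that function with $r_3(N)$ is due to Fraser, Shmerkin and Yavicoli \cite{FShY} and, independently, Saito \cite{Sa}. We quote it, and we follow \cite{FShY} in using Furstenberg's theorem on galleries \cite{Fu}. The bounds in \cite{FSaY,FShY} do not match, whereas (iii) gives exact values on an interval.

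\medskip
\noindent\textbf{Structure:} Section~\ref{sec:standard} shows the mechanism in an example. Section~\ref{sec:main} states the problem and the main results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:models} treats specific models, and Section~\ref{sec:concl} concludes. The results we quote and two auxiliary proofs are in the appendices.

\medskip
\noindent\textbf{Notation:} The Euclidean norm and the length of an interval are both written $|\cdot|$. The closed convex hull of $A\subset\R$ is $\co A$. Hausdorff and packing dimension are $\dimH$ and $\dimP$. Closedness of subsets of $\Theta$ is relative to $\Theta$. A \emph{portion} of a set is a nonempty relatively open subset. A set is \emph{scattered} if each of its nonempty subsets has an isolated point. A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function $\R^{d-1}\to\R$ in some linear coordinates; for $d=1$ it is a point. ``With high probability'' means with $\PP_\theta$-probability tending to one.

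\section{Discussion of standard approaches to shortening}\label{sec:standard}

\noindent\textbf{Hodges's approach:} Fix a number $t$, and replace $\I_T^\star$ by $\{t\}$ whenever $t\in\I_T^\star$. If $J(\theta)=t$, no coverage is lost. If $J(\theta)\ne t$, an interval that covers $J(\theta)$ is eventually too short to reach $t$, and again no coverage is lost. The gain is total, but it occurs at a single value of the cost.

\medskip
\noindent\textbf{Moving one endpoint:} One may instead try to lower the upper endpoint by a fixed fraction of its distance from $J(\theta)$. This sacrifices coverage at parameters just above $\theta$, at every small scale. In dimension one it can be done at only countably many parameters; see Theorem~\ref{thm:dim}(iv).

A two-sided interval has more freedom, because the endpoint that moves may change with $T$. The following running example uses this.

\begin{example}[Success probability]\label{ex:1}
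For Bernoulli observations with mean $\theta\in(0,1)$ and $J(\theta)=\theta$, the interval $\I_T^\star$ is Wilson's score interval with critical value $\sqrt{2rb_T}$. Its endpoints are $\theta\pm(1+o_{\PP}(1))w_T$, where $w_T=\sqrt{2r\theta(1-\theta)}/a_T$. Let $A$ be the Cantor set of numbers in $[0,1]$ that can be written in base $4$ with the digits $0$ and $3$. Replace $\I_T^\star$ by $\co(\I_T^\star\cap A)$ whenever this intersection is nonempty. Exponential accuracy survives for the same reason as above.

Any three points of $A$ determine two gaps, of which the shorter is at most half the longer. If $\theta\in A$ is covered, we can apply this to $\theta$ and the two new endpoints. The new length is then at most $(\frac32+o_{\PP}(1))w_T$ instead of $2w_T$. A quarter of the length has been saved on a set of dimension $1/2$.
\end{example}

\section{Framework, problem description and main results}\label{sec:main}

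Let $\Theta\subset\R^d$ be nonempty and open. Let $\{\PP_\theta:\theta\in\Theta\}$ be probability measures on a common space, and let $\mathcal F_T$ be the $\sigma$-algebra of the data available at time $T\in\mathbb N$. Let $\est$ be an $\mathcal F_T$-measurable estimator with values in $\R^d$. Fix $r>0$ and $1\ll b_T\ll T$, and put
\[
a_T=\sqrt{T/b_T},\qquad \rho_T=\sqrt{2r}/a_T .
\]
Let $G(\theta)$ be a positive definite matrix, which in the examples is the Fisher information per unit time. Write $|h|_\theta=(h^\top G(\theta)h)^{1/2}$ and $B_\theta(\rho)=\{\theta'\in\Theta:|\theta'-\theta|_\theta\le\rho\}$.

\begin{assumption}\label{ass}
The following conditions are in force throughout Sections~\ref{sec:main} and~\ref{sec:proofs}.
\begin{enumerate}
\item $J:\Theta\to\R$ is $C^1$ with nowhere vanishing gradient, and $a_{T+1}/a_T\to1$.
\item $G$ is continuous, and there is $\gamma>0$ with $|h|_\theta\ge\gamma|h|/(1+|\theta|)$ for all $h$ and $\theta$.
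\item The map $\theta\mapsto\PP_\theta(H)$ is continuous for each $T$ and $H\in\mathcal F_T$.
\item Let $\theta\in\Theta$, let $\{h_T\}$ be a bounded sequence in $\R^d$, and let $Z_T$ be the density on $\mathcal F_T$ of the absolutely continuous part of $\PP_{\theta+h_T/a_T}$ with respect to $\PP_\theta$. Then $b_T^{-1}\log Z_T+\frac12|h_T|_\theta^2\to0$ in $\PP_\theta$-probability.
\item Under each $\PP_\theta$, the estimator satisfies an MDP with speed $b_T$ and rate function $I^M_\theta(h)=\frac12|h|_\theta^2$.
\end{enumerate}
\end{assumption}

Conditions (iv) and (v) say that the model is regular and that the estimator is efficient. We write $\sigma(\theta)^2=\nabla J(\theta)^\top G(\theta)^{-1}\nabla J(\theta)$.

A \emph{confidence interval} $\I=\{\I_T\}$ is a sequence of closed intervals with $\mathcal F_T$-measurable endpoints. The intervals may be unbounded or empty. We call $\I$ exponentially accurate if it satisfies \eqref{eq:acc}.

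\begin{definition}[Relative length]\label{def:len}
The \emph{relative length} of $\I$ at $\theta$ is
\[
\ell(\theta)=\inf\Big\{\kappa\ge0:\ \PP_\theta\big(|\I_T|\le2\kappa\,\sigma(\theta)\rho_T\big)\to1\Big\}\in[0,\infty].
\]
For $\kappa\in[0,1)$ we put $E_\kappa=\{\theta\in\Theta:\ell(\theta)\le\kappa\}$.
\end{definition}

With this normalization, $\I^\star$ has relative length one everywhere.

\begin{problem}[Shortening]\label{prob}
Among exponentially accurate confidence intervals, which functions $\ell$ can be attained, and how large can $E_\kappa$ be?
\end{problem}

The answer uses two geometric notions.

\begin{definition}[Spread]
For $\theta\in F\subset\Theta$ let
\[
u^\pm(F,\theta,\rho)=\sup\big\{\pm(J(\theta')-J(\theta)):\theta'\in F\cap B_\theta(\rho)\big\},\qquad u=u^++u^- .
\]
The \emph{spread} of $F$ at $\theta$ is $s(F,\theta)=\limsup_{\rho\downarrow0}u(F,\theta,\rho)/(2\sigma(\theta)\rho)$.
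\end{definition}

The spread is monotone in $F$ and depends only on the part of $F$ near $\theta$. Differentiability of $J$ gives
\begin{equation}\label{eq:full}
0\le u^\pm(F,\theta,\rho)\le u^\pm(\Theta,\theta,\rho)=\sigma(\theta)\rho+o(\rho).
\end{equation}
Hence $s\le1$, with equality at interior points of $F$.

\begin{definition}[Thin set]
A set $S\subset\R^d$ is \emph{$\kappa$-thin} if
\[
|y_1-z_1|\le2\kappa\max\{|x-y|,|x-z|\}\qquad\text{for all }x,y,z\in S,
\]
where $y_1,z_1$ are first coordinates. For $\kappa\in[0,1)$ we put
\[
D(\kappa)=\sup\{\dimH A:\ A\subset\R\text{ is $\kappa$-thin}\}.
\]
\end{definition}

A $\kappa$-thin subset of $\R$ has at most one point if $\kappa<1/2$. For $\kappa\ge1/2$, only triples with $x$ strictly between $y$ and $z$ matter, so $A\subset\R$ is $\kappa$-thin exactly when
\begin{equation}\label{eq:gaps}
\min\{x-y,z-x\}\le(2\kappa-1)\max\{x-y,z-x\}\qquad\text{for all }y<x<z\text{ in }A .
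\end{equation}
In words, no three points of $A$ are close to an arithmetic progression.

\subsection{Construction of the shortened intervals}

For $\lambda\in(0,1]$, the parameters compatible with the estimator at rate $\lambda^2r$ form the set
\[
C_T^\lambda=\big\{\theta\in\Theta:I^M_\theta(a_T(\est-\theta))\le\lambda^2r\big\}
=\big\{\theta\in\Theta:|\est-\theta|_\theta\le\lambda\rho_T\big\}.
\]
The interval of \cite{GS} at this rate is $\I_T^{\star,\lambda}=\co J(C_T^\lambda)$. (They report a single point when $C_T^\lambda$ is empty, which makes no difference here.)

A \emph{chain} $\F$ is a sequence of closed sets $\emptyset=F_0\subset F_1\subset F_2\subset\cdots$ with union $\Theta$. Put $n(\theta)=\min\{n:\theta\in F_n\}$, and define
\begin{equation}\label{eq:chainCI}
\I_T^{\F,\lambda}=\co J\big(C_T^\lambda\cap F_{\widehat n}\big),\qquad \widehat n=\min\{n:F_n\cap C_T^\lambda\ne\emptyset\}.
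\end{equation}
This interval is empty if $C_T^\lambda$ is. Its measurability is checked in Appendix~\ref{appB}. We omit the superscript $\lambda$ when $\lambda=1$. Note that $\I_T^\F\subset\I_T^\star$ for every sample, with equality if $F_1=\Theta$.

\begin{theorem}[Complete class]\label{thm:class}\
\begin{enumerate}
\item For every chain, $\I^\F$ is exponentially accurate and has relative length $s(F_{n(\theta)},\theta)$ at each $\theta$.
\item Let $\I$ be exponentially accurate with relative length $\ell$, and let $\lambda\in(0,1)$. There is a chain such that, for every $\theta$,
\[
\PP_\theta\big(\I_T^{\F,\lambda}\subset\I_T\big)\to1\qquad\text{and}\qquad\ell(\theta)\ge\lambda\,s(F_{n(\theta)},\theta).
\]
\item For $f:\Theta\to[0,1]$ the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $\eps>0$, some exponentially accurate interval has $\ell\le f+\eps$ on $\Theta$.
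\item For every $\eps>0$, every nonempty closed $K\subset\Theta$ has a portion on which $s(K,\cdot)\le f+\eps$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The next theorem answers the second half of Problem~\ref{prob}.

\begin{theorem}[Sharp dimension]\label{thm:dim}\
\begin{enumerate}
\item For every exponentially accurate interval and every $\kappa\in[0,1)$, the set $E_\kappa$ is nowhere dense and
\begin{equation}\label{eq:dim}
\dimH E_\kappa\le\dimP E_\kappa\le d-1+D(\kappa).
\end{equation}
\item There is a chain with $F_2=\Theta$ for which $\I^\F$ attains equality throughout \eqref{eq:dim}, for all $\kappa\in[0,1)$ at once.
\item Let $d=1$ and $\kappa<1/2$. A set $E\subset\Theta$ lies in $E_\kappa$ for some exponentially accurate interval if and only if it is scattered.
\item For every exponentially accurate interval, the set of $\theta$ such that
\[
\PP_\theta\big(\sup\I_T\le J(\theta)+\beta\sigma(\theta)\rho_T\big)\to1\qquad\text{for some }\beta<1
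\]
is covered by countably many Lipschitz hypersurfaces.
\end{enumerate}
\end{theorem}

\begin{theorem}[Value of the dimension]\label{thm:D}\
\begin{enumerate}
\item We have $D(\kappa)=0$ for $\kappa\le1/2$, and
\[
D(\kappa)=\frac{\log2}{\log\frac{4\kappa-1}{2\kappa-1}}\qquad\text{for }\ \frac12<\kappa<\frac{1+\sqrt5}4 .
\]
\item As $\kappa\to1$, with $N=\lfloor1/(1-\kappa)\rfloor$,
\[
\Big(\frac12-o(1)\Big)\frac{\log(N/r_3(N))}{\log N}\le1-D(\kappa)\le\big(1+o(1)\big)\frac{\log(N/r_3(N))}{\log N}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Behrend's construction \cite{Be} gives $\log(N/r_3(N))=O(\sqrt{\log N})$. Raghavan \cite{Ra}, building on Kelley and Meka \cite{KM}, proves $\log(N/r_3(N))\ge(\log N)^{1/6-o(1)}$. With $L=\log\frac1{1-\kappa}$ we obtain
\[
L^{-5/6-o(1)}\le1-D(\kappa)\le O(L^{-1/2}).
\]
Since $D$ is nondecreasing, $D(\kappa)<1$ for all $\kappa<1$. Thus, against any one competitor, the length of $\I^\star$ is optimal, constant included, outside a meagre Lebesgue null set. By Theorem~\ref{thm:dim}(ii), that set can have full dimension $d$.
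\end{remark}

Hodges's construction destroys the worst-case coverage. Our last theorem shows how much of the gain remains if one also insists that
\begin{equation}\label{eq:unif}
\limsup_{T\to\infty}\frac1{b_T}\log\sup_{\theta\in K}\PP_\theta\big(J(\theta)\notin\I_T\big)\le-\lambda^2r\qquad\text{for every compact }K\subset\Theta .
\end{equation}

\begin{theorem}[Effect of uniformity]\label{thm:unif}
Let $\lambda\in(0,1)$, and let $\I$ satisfy \eqref{eq:acc} and \eqref{eq:unif}.
\begin{enumerate}
\item If $\kappa<\lambda$, then $E_\kappa=\emptyset$.
\item If $\lambda\le\kappa<(1+\lambda)/2$, then $E_\kappa$ is covered by countably many Lipschitz hypersurfaces, so $\dimH E_\kappa\le d-1$.
\item If $(1+\lambda)/2\le\kappa<1$, then $\dimH E_\kappa\le d-1+D(\kappa)$.
\end{enumerate}
Suppose that $\I^{\star,\lambda}$ satisfies \eqref{eq:unif}. Then there is one interval, contained in $\I^\star$ and satisfying \eqref{eq:acc} and \eqref{eq:unif}, that attains the dimension bounds in (ii) and (iii) for every $\kappa\in[\lambda,1)$.
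\end{theorem}

\subsection{Revisiting the Bernoulli model}

\begin{example}[Success probability, continued]
All the hypotheses above hold in Example~\ref{ex:1}, provided $a_{T+1}/a_T\to1$; see Section~\ref{sec:expfam}. Since $D(3/4)=1/2$, no exponentially accurate interval saves a quarter of the length on a set of dimension above $1/2$. The saving on a set of dimension $1/2$ is compatible with the locally uniform rate $r/4$. Any larger uniform rate makes $E_{3/4}$ countable, and a uniform rate above $9r/16$ makes it empty.

Countability alone does not permit a gain. No fixed fraction of the length can be saved at all rational $\theta$, because the rationals are dense. Relative length zero is possible on the scattered set $\{\frac12\}\cup\{\frac12+\frac1n:n\ge3\}$.
\end{example}

\section{Preparatory results and proofs}\label{sec:proofs}

\noindent\textbf{Roadmap:}
\begin{itemize}
\item Under $\PP_\theta$, the rule \eqref{eq:chainCI} selects $F_{n(\theta)}$, and the compatible set is close to a ball around $\theta$ (Lemma~\ref{lem:ball}). This identifies relative length with spread.
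\item Conversely, any exponentially accurate interval defines a chain, by sorting the parameters according to the time from which their error bound holds. A change of measure forces the interval to cover the nearby points of $F_{n(\theta)}$ (Proposition~\ref{prop:chain}).
\item A set on which the spread is at most $\kappa$ splits into countably many nearly $\kappa$-thin pieces (Lemma~\ref{lem:linear}). Covering by long narrow boxes reduces their dimension to the problem on the line (Lemma~\ref{lem:thin}).
\end{itemize}

We will use the following consequence of Definition~\ref{def:len} without comment. If $w_T$ is deterministic and $|\I_T|\ge w_T$ with high probability, then $\ell(\theta)\ge\limsup_T w_T/(2\sigma(\theta)\rho_T)$. The same holds with both inequalities reversed.

\begin{lemma}\label{lem:sample}
If $g:(0,\infty)\to[0,\infty]$ is nondecreasing and $\mu>0$, then
\[
\limsup_{T\to\infty}\frac{g(\mu\rho_T)}{\mu\rho_T}=\limsup_{\rho\downarrow0}\frac{g(\rho)}\rho .
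\]
\end{lemma}

\begin{proof}
The inequality ``$\le$'' holds because $\rho_T\to0$. For small $\rho$, let $T$ be the last index with $\mu\rho_T\ge\rho$. Then $T\to\infty$ as $\rho\downarrow0$, and $g(\rho)/\rho\le g(\mu\rho_T)/(\mu\rho_{T+1})$. Now use $\rho_{T+1}/\rho_T\to1$.
\end{proof}

\begin{lemma}[Shape of the compatible set]\label{lem:ball}
Fix $\theta\in\Theta$, $\lambda\in(0,1]$, $\eta\in(0,1)$ and a chain.
\begin{enumerate}
\item $\limsup_T b_T^{-1}\log\PP_\theta(\theta\notin C_T^\lambda)\le-\lambda^2r$.
\item For all large $T$, we have $\widehat n=n(\theta)$ on the event $\{\theta\in C_T^\lambda\}$.
\item With high probability, $B_\theta((1-\eta)\lambda\rho_T)\subset C_T^\lambda\subset B_\theta((1+\eta)\lambda\rho_T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the MDP upper bound for the closed set $\{I_\theta^M\ge\lambda^2r\}$. As $\lambda$ is arbitrary, it also gives $|\est-\theta|=o_{\PP}(\rho_T)$.

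Let $\rho_T\le\gamma/2$ and $\theta'\in C_T^\lambda$. By Assumption~\ref{ass}(ii),
\[
\gamma|\est-\theta'|\le\rho_T(1+|\theta'|)\le\rho_T(1+|\est|)+\tfrac\gamma2|\est-\theta'| ,
\]
so $|\est-\theta'|\le2\rho_T(1+|\est|)/\gamma$. On $\{\theta\in C_T^\lambda\}$ we also have $|\est-\theta|\le\rho_T(1+|\theta|)/\gamma$. On this event, therefore, both $C_T^\lambda$ and $B_\theta(\rho_T)$ lie in the Euclidean ball of radius $M\rho_T$ around $\theta$, for a constant $M=M(\theta)$.

For large $T$ this ball lies in $\Theta$ and misses the closed set $F_{n(\theta)-1}$, which gives (ii). By continuity of $G$, we have $|\est-\theta'|_{\theta'}=|\theta'-\theta|_\theta+o_{\PP}(\rho_T)$ uniformly for $\theta'$ in the ball. This gives (iii).
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Let $\mu>0$ and $r'>\mu^2r$. Suppose that deterministic points $\theta_T\in B_\theta(\mu\rho_T)$ satisfy $\PP_{\theta_T}(J(\theta_T)\notin\I_T)\le e^{-r'b_T}$ for all large $T$. Then $\PP_\theta(J(\theta_T)\in\I_T)\to1$.
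\end{lemma}

\begin{proof}
Put $h_T=a_T(\theta_T-\theta)$, so that $\frac12|h_T|_\theta^2\le\mu^2r$. For $r''\in(\mu^2r,r')$,
\[
\PP_\theta\big(J(\theta_T)\notin\I_T\big)\le\PP_\theta\big(Z_T<e^{-r''b_T}\big)+e^{r''b_T}\,\PP_{\theta_T}\big(J(\theta_T)\notin\I_T\big).
\]
The first term vanishes by Assumption~\ref{ass}(iv), and the second by hypothesis.
\end{proof}

\begin{proposition}\label{prop:chain}
Let $\I$ be exponentially accurate and $\mu\in(0,1)$. There is a chain such that, for every $\theta$,
\[
\PP_\theta\Big(J\big(F_{n(\theta)}\cap B_\theta(\mu\rho_T)\big)\subset\I_T\Big)\to1 .
\]
\end{proposition}

\begin{proof}
We first show that $p_T(\theta)=\PP_\theta(J(\theta)\notin\I_T)$ is lower semicontinuous. If $\theta_k\to\theta$ and $\eta>0$, then continuity of $J$ and Assumption~\ref{ass}(iii) give
\[
\liminf_k p_T(\theta_k)\ge\lim_k\PP_{\theta_k}\big(\dist(J(\theta),\I_T)>\eta\big)=\PP_\theta\big(\dist(J(\theta),\I_T)>\eta\big).
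\]
Since $\I_T$ is closed, the right side tends to $p_T(\theta)$ as $\eta\downarrow0$.

Choose $r'\in(\mu^2r,r)$ and set
\[
F_n=\{\theta\in\Theta:\ p_T(\theta)\le e^{-r'b_T}\text{ for all }T\ge n\},\qquad n\ge1 .
\]
These sets are closed and increasing, and they cover $\Theta$ by \eqref{eq:acc}. For large $T$ the set $F_{n(\theta)}\cap B_\theta(\mu\rho_T)$ is compact and nonempty. Lemma~\ref{lem:change} applies both to a maximizer and to a minimizer of $J$ on it. An interval that contains both extreme values contains all the others.
\end{proof}

The remaining lemmas involve no probability.

\begin{lemma}[Existence of a chain]\label{lem:portion}
Let $f:\Theta\to[0,\infty]$. There is a chain with $s(F_{n(\theta)},\theta)\le f(\theta)$ for all $\theta$ if and only if every nonempty closed $K\subset\Theta$ has a portion on which $s(K,\cdot)\le f$.
\end{lemma}

\begin{proof}
Suppose that the chain exists. The set $K$ is locally compact, so by Baire's theorem some $F_n$ contains a portion $U$ of $K$. Take the least such $n$. Then $U\setminus F_{n-1}$ is nonempty, hence a portion. At each of its points, $n(\theta)=n$ and $s(K,\theta)\le s(F_n,\theta)\le f(\theta)$.

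For the converse, call a compact $L\subset\Theta$ \emph{good} if $s(L,\cdot)\le f$ on $L$. Let $W$ be the union of all open subsets of $\Theta$ that can be covered by countably many good sets. By Lindel\"of's theorem, $W$ itself can be so covered.

Suppose that $K=\Theta\setminus W$ is nonempty. Choose an open $V\subset\Theta$ such that $V\cap K$ is a portion on which $s(K,\cdot)\le f$. The set $V\cap K$ is $\sigma$-compact, and its compact subsets are good by monotonicity of the spread. Hence $V\subset W$, a contradiction.

Thus $\Theta=\bigcup_nL_n$ with every $L_n$ good. Put $F_n=L_1\cup\dots\cup L_n$. If $n(\theta)=n$, then $F_n$ coincides with $L_n$ near $\theta$, and so $s(F_n,\theta)\le f(\theta)$.
\end{proof}

\begin{lemma}[Linearization]\label{lem:linear}
Fix a chain, a set $E\subset\Theta$, and numbers $0\le\beta<\beta'<1$.
\begin{enumerate}
\item If $s(F_{n(\theta)},\theta)\le\beta$ on $E$, then $E$ is a countable union of linear images of bounded $\beta'$-thin sets.
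\item If $\limsup_{\rho\downarrow0}u^+(F_{n(\theta)},\theta,\rho)/(\sigma(\theta)\rho)\le\beta$ on $E$, then $E$ is covered by countably many Lipschitz hypersurfaces.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\beta_1>\beta$ and $\eta>0$ with $\beta_1(1+\eta)^2+\eta\le\beta'$.

(i) The set $E$ is the union, over $n,j\ge1$, of
\[
S_{n,j}=\{\theta\in E:\ n(\theta)=n,\ \ u(F_n,\theta,\rho)\le2\beta_1\sigma(\theta)\rho\ \text{ for all }\rho\le1/j\}.
\]
By Lindel\"of's theorem it suffices to treat $S_{n,j}\cap V$, for some neighbourhood $V$ of an arbitrary $\theta_0\in\Theta$. Put $\sigma_0=\sigma(\theta_0)$. A linear change of coordinates leaves $\sigma$ and $u^\pm$ unchanged, so we may assume that $G(\theta_0)$ is the identity and that $\nabla J(\theta_0)=\sigma_0e_1$. Take a ball $V\subset\Theta$ around $\theta_0$ with $(1+\eta)\diam V\le1/j$, so small that for $x\in V$,
\[
|\cdot|_x\le(1+\eta)|\cdot|,\qquad\sigma(x)\le(1+\eta)\sigma_0,\qquad|\nabla J(x)-\sigma_0e_1|\le\eta\sigma_0 .
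\]
Let $x,y,z\in S_{n,j}\cap V$ and $t=\max\{|x-y|,|x-z|\}$. Both $y$ and $z$ lie in $F_n\cap B_x((1+\eta)t)$, and $|y-z|\le2t$. Therefore
\[
\sigma_0|y_1-z_1|\le|J(y)-J(z)|+2\eta\sigma_0t\le2\big(\beta_1(1+\eta)^2+\eta\big)\sigma_0t\le2\beta'\sigma_0t .
\]

(ii) Define $S_{n,j}$ by the condition $u^+(F_n,\theta,\rho)\le\beta_1\sigma(\theta)\rho$ instead. The same computation gives $y_1-x_1\le\beta'|y-x|$ for all $x,y\in S_{n,j}\cap V$. Exchanging $x$ and $y$ gives $|y_1-x_1|\le\beta'|y-x|$. On this set, then, the first coordinate is a Lipschitz function of the others, with constant $\beta'/\sqrt{1-\beta'^2}$. Such a function has a Lipschitz extension to $\R^{d-1}$.
\end{proof}

\begin{lemma}[Dimension of thin sets]\label{lem:thin}
Let $\kappa\in[0,1)$.
\begin{enumerate}
\item Some nonempty compact $\kappa$-thin set $A\subset[0,1]$ has $\dimH A=D(\kappa)$.
\item For every $\eps>0$ there is $\kappa'\in(\kappa,1)$ such that every bounded $\kappa'$-thin subset of $\R^d$ has upper box dimension at most $d-1+D(\kappa)+\eps$.
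\end{enumerate}
\end{lemma}

\begin{proof}
Thinness is preserved by subsets, translations, dilations, closures and Hausdorff limits. The nonempty compact $\kappa$-thin subsets of $[0,1]$ therefore form a gallery. Let $N_k$ and $\Delta$ be as in Theorem~\ref{thm:furst}. Every member of the gallery has Hausdorff dimension at most $\Delta$, and every $\kappa$-thin subset of $\R$ is covered by countably many translates of members. Hence $D(\kappa)\le\Delta$. Theorem~\ref{thm:furst} now gives (i), together with $\Delta=D(\kappa)$.

For (ii), fix $m=2^k\ge2$ with $\log(2N_k)/\log m\le D(\kappa)+\eps$.

\emph{Claim:} There is $\eta\in(0,1-\kappa)$ such that every $(\kappa+\eta)$-thin subset of $R=[0,1]\times[0,\eta]^{d-1}$ meets at most $2N_k$ of the slabs $\{(i-1)/m\le x_1\le i/m\}$, $1\le i\le m$.

Otherwise, along a sequence $\eta\to0$, some such set meets $N_k+1$ slabs whose indices have the same parity. It then contains $N_k+1$ points whose first coordinates are pairwise at least $1/m$ apart. A subsequence of these configurations converges to a $\kappa$-thin subset of $[0,1]\times\{0\}^{d-1}$ with the same separation. The limit is a member of the gallery that meets $N_k+1$ half-open dyadic intervals of length $1/m$. This contradiction proves the claim.

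Put $\kappa'=\kappa+\eta$. Any translated and dilated copy of $R$ splits into $m^d$ copies that are smaller by the factor $m$. By the claim, the part of a $\kappa'$-thin set lying in the large copy is covered by at most $2N_km^{d-1}$ of the small ones. Iterating, a bounded $\kappa'$-thin set is covered by $(2N_km^{d-1})^j$ boxes of diameter $O(m^{-j})$. This proves (ii).
\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
(i) By Lemma~\ref{lem:ball}(ii), for large $T$ the event $\{\theta\in C_T\}$ implies $J(\theta)\in\I_T^\F$. Lemma~\ref{lem:ball}(i) then gives \eqref{eq:acc}. By Lemma~\ref{lem:ball}(iii), with high probability,
\[
u\big(F_{n(\theta)},\theta,(1-\eta)\rho_T\big)\le|\I_T^\F|\le u\big(F_{n(\theta)},\theta,(1+\eta)\rho_T\big).
\]
Apply Lemma~\ref{lem:sample} and let $\eta\downarrow0$.

(ii) Take the chain of Proposition~\ref{prop:chain} for some $\mu\in(\lambda,1)$. By Lemma~\ref{lem:ball}, $C_T^\lambda\cap F_{\widehat n}\subset F_{n(\theta)}\cap B_\theta(\mu\rho_T)$ with high probability, which gives the inclusion. Also $|\I_T|\ge u(F_{n(\theta)},\theta,\mu\rho_T)$ with high probability, so Lemma~\ref{lem:sample} gives $\ell(\theta)\ge\mu\,s(F_{n(\theta)},\theta)$.

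(iii) Condition (b) implies (a) by Lemma~\ref{lem:portion} and (i). Assume (a), take an interval with $\ell\le f+\eps/2$, and apply (ii) with $\lambda\ge1-\eps/2$. Since $s\le1$, the resulting chain has $s(F_{n(\theta)},\theta)\le\ell(\theta)+1-\lambda\le f(\theta)+\eps$. Lemma~\ref{lem:portion} gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Theorem~\ref{thm:class}(ii) and Lemma~\ref{lem:portion} show that, for an exponentially accurate interval and any $\lambda\in(0,1)$,
\begin{equation}\label{eq:portion}
\text{every nonempty closed $K\subset\Theta$ has a portion on which }\ \ell\ge\lambda\,s(K,\cdot).
\end{equation}

(i) Apply \eqref{eq:portion} with $\lambda>\kappa$ to a closed ball $K\subset\Theta$. Every portion of $K$ contains a nonempty open subset of the interior of $K$, where the spread is one. So every ball contains a nonempty open set that misses $E_\kappa$, and $E_\kappa$ is nowhere dense.

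Given $\eps>0$, take $\kappa'$ from Lemma~\ref{lem:thin}(ii) and choose $\lambda<1$ with $\kappa/\lambda<\kappa'$. The chain of Theorem~\ref{thm:class}(ii) has $s(F_{n(\theta)},\theta)\le\kappa/\lambda$ on $E_\kappa$. By Lemmas~\ref{lem:linear}(i) and~\ref{lem:thin}(ii), $E_\kappa$ is a countable union of sets of upper box dimension at most $d-1+D(\kappa)+\eps$. This bounds its packing dimension, and \eqref{eq:dim} follows.

(ii) Let $Q$ consist of the rationals in $[0,1)$ and the discontinuity points of $D$. It is countable because $D$ is monotone. By the inverse function theorem, some open subset of $\Theta$ is mapped onto an open box $X\times Y\subset\R\times\R^{d-1}$ by a $C^1$ diffeomorphism whose first component is $J$.

Choose disjoint nondegenerate closed intervals in $X$, one for each $q\in Q$, that converge to a point $t_0\in X$ lying in none of them. In the interval indexed by $q$, place a scaled copy $A_q$ of the set from Lemma~\ref{lem:thin}(i) for $\kappa=q$. Then $A=\{t_0\}\cup\bigcup_qA_q$ is compact. Put $F_1=J^{-1}(A)$ and $F_2=\Theta$.

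Suppose that $J(\theta)\in A_q$ and that $\rho$ is small. Any $y,z\in F_1\cap B_\theta(\rho)$ have $J(y),J(z)\in A_q$. Thinness and \eqref{eq:full} give
\[
|J(y)-J(z)|\le2q\max\{|J(y)-J(\theta)|,|J(z)-J(\theta)|\}\le2q\,\sigma(\theta)\rho+o(\rho).
\]
Hence $s(F_1,\theta)\le q$, and $J^{-1}(A_q)\subset E_q$ by Theorem~\ref{thm:class}(i). It follows that
\[
\dimH E_q\ge\dimH(A_q\times Y)\ge D(q)+d-1\qquad\text{for }q\in Q .
\]
If $\kappa\notin Q$, then $\kappa>0$ and $D$ is continuous at $\kappa$. The same bound then follows from $E_\kappa\supset E_q$ on letting $q\uparrow\kappa$.

(iii) Suppose that $E\subset E_\kappa$. Let $E'\subset E$ be nonempty, with closure $K$. By \eqref{eq:portion} with $\lambda>2\kappa$, some $\theta\in E'$ has $s(K,\theta)<1/2$. This point is isolated in $K$. Indeed, if $\theta_k\to\theta$ in $K\setminus\{\theta\}$, then $|J(\theta_k)-J(\theta)|\sim\sigma(\theta)|\theta_k-\theta|_\theta$ because $d=1$, and this forces $s(K,\theta)\ge1/2$. So $E$ is scattered.

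Conversely, let $E$ be scattered, and let $f$ be $0$ on $E$ and $1$ elsewhere. Let $K$ be nonempty and closed. If $E\cap K$ is not dense in $K$, then $f=1$ on some portion. If it is dense, an isolated point of $E\cap K$ is isolated in $K$, and is itself a portion with spread zero. By Lemma~\ref{lem:portion} and Theorem~\ref{thm:class}(i), some $\I^\F$ has relative length zero on $E$.

(iv) It suffices to treat one rational $\beta\in(0,1)$. Take the chain of Proposition~\ref{prop:chain} for some $\mu\in(\beta,1)$. At each parameter in question, $u^+(F_{n(\theta)},\theta,\mu\rho_T)\le\beta\sigma(\theta)\rho_T$ for all large $T$. By Lemma~\ref{lem:sample}, Lemma~\ref{lem:linear}(ii) applies with the constant $\beta/\mu<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
(i) For $\kappa\le1/2$, a $\kappa$-thin subset of $\R$ has at most two points. In the other stated range put
\[
c=2\kappa-1,\qquad\tau=\frac c{1+2c}=\frac{2\kappa-1}{4\kappa-1},\qquad t=\frac{\log2}{\log(1/\tau)}\in(0,1).
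\]
The condition $\kappa<(1+\sqrt5)/4$ says that $c^2<1-c$.

The central Cantor set with contraction ratio $\tau$ has dimension $t$. Given three of its points, let $L$ be the length of the smallest construction interval containing all three. Two of them lie in the same child interval, at distance at most $\tau L$. The third lies at distance at least $(1-2\tau)L=\tau L/c$ from both. So \eqref{eq:gaps} holds, and $D(\kappa)\ge t$.

For the upper bound it suffices to consider a compact $\kappa$-thin set $A$ with $\min A=0$ and $\max A=1$. Applying \eqref{eq:gaps} to $0<x<1$ shows that every point of $A$ is within $c/(1+c)<1/2$ of $0$ or of $1$. Let $a$ be the largest point of the left group, let $1-b$ be the smallest point of the right group, and let $g=1-a-b$. Then
\[
g\ge\frac{1-c}{1+c}>\frac{c^2}{1+c}\ge ca .
\]
If $a>0$, then \eqref{eq:gaps} for the points $0<a<a+g$ says that $g\le ca$ or $a\le cg$. We have just excluded the first alternative. Thus $a\le cg$, which is also true if $a=0$. Likewise $b\le cg$. Adding these gives $(a+b)/2\le\tau$, and by concavity
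\[
a^t+b^t\le2\tau^t=1 .
\]
(This last step is the usual one for bounding dimension through the gaps of a Cantor set; see \cite[Chapter~4]{PT}.) The two groups are again compact and $\kappa$-thin, so we can repeat the argument in each group that is not a single point. After $j$ steps, $A$ is covered by sets of diameter at most $2^{-j}$, and the $t$-th powers of these diameters sum to at most one. Hence $\dimH A\le t$.

(ii) Put $\eps=(1-\kappa)/(2\kappa)$ and $\varphi(n)=\log(n/r_3(n))$. Lemma~\ref{lem:equiv} shows that $D(\kappa)=\mathsf d(3,\eps)$. With $M$ and $M'$ as in Theorem~\ref{thm:fsy}, that theorem gives
\[
\frac{\varphi(M')-\log2}{2\log M'}\le1-D(\kappa)\le\frac{\varphi(M)+\log12}{\log(12M)} .
\]
Both $M$ and $M'$ are within constant factors of $N$. Since $r_3$ is nondecreasing and subadditive, both $\varphi(M)$ and $\varphi(M')$ equal $\varphi(N)+O(1)$. Finally, $\varphi(N)\to\infty$ by Roth's theorem \cite{Ro}.
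\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
Let $\nu\in(0,\lambda)$. For large $T$ the balls $B_\theta(\nu\rho_T)$ lie in a fixed compact subset of $\Theta$. By \eqref{eq:unif}, Lemma~\ref{lem:change} applies to a maximizer and a minimizer of $J$ on these balls. So, with high probability,
\begin{equation}\label{eq:core}
J\big(B_\theta(\nu\rho_T)\big)\subset\I_T .
\end{equation}
By \eqref{eq:full}, $\ell\ge\nu$ everywhere. Letting $\nu\uparrow\lambda$ proves (i).

For (ii) we have $2\kappa-\lambda<1$, so we can choose $\nu\in(0,\lambda)$ and $\mu<1$ with $2\kappa-\nu<\mu$. Take the chain of Proposition~\ref{prop:chain}. Use that proposition for the upper endpoint and \eqref{eq:core} for the lower one. With high probability,
\[
|\I_T|\ge u^+(F_{n(\theta)},\theta,\mu\rho_T)+u^-(\Theta,\theta,\nu\rho_T).
\]
For $\theta\in E_\kappa$, Lemma~\ref{lem:sample} and \eqref{eq:full} now give
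\[
\limsup_{\rho\downarrow0}\frac{u^+(F_{n(\theta)},\theta,\rho)}{\sigma(\theta)\rho}\le\frac{2\kappa-\nu}\mu<1 .
\]
Lemma~\ref{lem:linear}(ii) completes the proof of (ii). Part (iii) is contained in Theorem~\ref{thm:dim}(i).

For attainment, take the chain built in the proof of Theorem~\ref{thm:dim}(ii), and set
\[
\I_T=\co\big(\I_T^\F\cup\I_T^{\star,\lambda}\big)\subset\I_T^\star .
\]
This interval inherits \eqref{eq:acc} from $\I^\F$ and \eqref{eq:unif} from $\I^{\star,\lambda}$. By Lemma~\ref{lem:ball}, for each $\eta\in(0,1)$ and with high probability,
\[
|\I_T|\le\sum_\pm\max\Big\{u^\pm\big(F_{n(\theta)},\theta,(1+\eta)\rho_T\big),\ u^\pm\big(\Theta,\theta,(1+\eta)\lambda\rho_T\big)\Big\}.
\]
If both maxima are attained by their first terms, the sum is $u(F_{n(\theta)},\theta,(1+\eta)\rho_T)$. Otherwise, by \eqref{eq:full}, it is at most $(1+\eta)(1+\lambda+o(1))\sigma(\theta)\rho_T$. Therefore
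\[
\ell(\theta)\le\max\big\{s(F_{n(\theta)},\theta),\ (1+\lambda)/2\big\}.
\]
For $\kappa\ge(1+\lambda)/2$, the set $E_\kappa$ of $\I$ thus contains that of $\I^\F$, so the bound in (iii) is attained.

The set $A_0$ consists of one point, which is isolated in $A$. If $J(\theta)\in A_0$, then $u^\pm(F_1,\theta,\rho)=0$ for small $\rho$, and the bound on $|\I_T|$ gives $\ell(\theta)\le\lambda$. The level set $J^{-1}(A_0)$ has dimension $d-1$, so the bound in (ii) is attained too.
\end{proof}

\section{Model classes}\label{sec:models}

In the two parametric classes below, $J$ and $b_T$ may be any cost and speed that satisfy Assumption~\ref{ass}(i).

\subsection{Exponential families with unknown mean}\label{sec:expfam}

Let $X_1,X_2,\dots$ be i.i.d.\ from a minimal exponential family with densities $\exp(\xi^\top x-\psi(\xi))$ and open natural parameter space. Parametrize the family by its mean $\theta$, and let $\est$ be the sample mean. Suppose that the covariance matrix satisfies $\|\Sigma(\theta)\|\le M(1+|\theta|)^2$ for a constant $M$. This covers the normal, exponential, gamma, Poisson, Bernoulli, binomial and geometric families of \cite[Section~5.1]{GS}, as well as the model of all fully supported laws on a finite alphabet.

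Take $G=\Sigma^{-1}$. Assumption~\ref{ass}(ii) is immediate, (iii) follows from Scheff\'e's lemma, and (v) is \cite[Theorem~3.7.1]{DZ}. For (iv), let $\xi$ and $\xi_T$ be the natural parameters of $\theta$ and $\theta_T=\theta+h_T/a_T$. Then
\[
\log Z_T=T(\xi_T-\xi)^\top(\est-\theta)-T\,\mathrm{KL}(\theta\,\|\,\theta_T)=O_{\PP}(\sqrt{b_T})-\tfrac12b_T|h_T|_\theta^2+o(b_T),
\]
where $\mathrm{KL}$ is the relative entropy for one observation.

We also check that $\I^{\star,\lambda}$ satisfies \eqref{eq:unif}. For a unit vector $v$ and small $x>0$, Chernoff's bound gives
\[
\PP_\theta\big(v^\top\Sigma(\theta)^{-1/2}(\est-\theta)\ge x\big)\le\exp\big(-Tx^2/2+O(Tx^3)\big),
\]
uniformly for $\theta$ in a compact set. Take $x=(1-\eta)\lambda\rho_T$, and sum over a finite set of unit vectors satisfying $\max_vv^\top w\ge(1-\eta)|w|$ for all $w$. This bounds $\PP_\theta(\theta\notin C_T^\lambda)$ with the locally uniform rate $(1-\eta)^2\lambda^2r$. Now let $\eta\downarrow0$.

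\subsection{Ornstein--Uhlenbeck process}

Let $\mathrm dX_t=-\theta X_t\,\mathrm dt+\mathrm dW_t$ with $X_0=0$ and $\theta>0$, observed on $[0,T]$. Let $\est$ be the maximum likelihood estimator and $G(\theta)=1/(2\theta)$. Assumption~\ref{ass}(ii) holds with $\gamma=1$, and (v) is the MDP recalled in \cite[Example~2]{GS}. By Girsanov's theorem, under $\PP_\theta$,
\[
\log\frac{\mathrm d\PP_{\theta+\delta}}{\mathrm d\PP_\theta}\Big|_{\mathcal F_T}=-\delta\int_0^TX_t\,\mathrm dW_t-\frac{\delta^2}2\int_0^TX_t^2\,\mathrm dt .
\]
Scheff\'e's lemma gives (iii). The first integral is $O_{\PP}(\sqrt T)$ and the second is $T/(2\theta)+o_{\PP}(T)$, which gives (iv).

\subsection{Non-parametric i.i.d.\ model}

Let the observations have an arbitrary law $\theta$ on $[0,1]$, with mean $J(\theta)$ and standard deviation $\sigma(\theta)$. For instance, they may be the values of a bounded loss. Assume $a_{T+1}/a_T\to1$. Definition~\ref{def:len} makes sense whenever $\sigma(\theta)>0$. Let $V_\kappa$ be the set of $m\in(0,1)$ such that $\ell(\theta)\le\kappa$ for every nondegenerate law with mean $m$.

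\begin{proposition}
For $\kappa\in[0,1)$, the maximum of $\dimH V_\kappa$ over exponentially accurate intervals is $D(\kappa)$.
\end{proposition}

\begin{proof}
The upper bound is Theorem~\ref{thm:dim}(i) for the Bernoulli submodel.

For the lower bound, let $\widehat\sigma_T^2$ be the unbiased sample variance. Consider the interval centred at the sample mean with half-length $\widehat\sigma_T\rho_T+7rb_T/(3(T-1))$. By the empirical Bernstein inequality \cite[Theorem~4]{MP}, it misses the mean with probability at most $4e^{-rb_T}$ under every law. Its length tends to zero uniformly over samples. Take a compact $\kappa$-thin $A\subset(0,1)$ with $\dimH A=D(\kappa)$. Whenever the interval meets $A$, replace it by the convex hull of the intersection.

Suppose that the original interval covers the mean $m$. If $m\notin A$ and $T$ is large, the interval is unchanged. If $m\in A$, the new interval still covers $m$. So \eqref{eq:acc} holds. In the second case both new endpoints lie in $A$, within $(\sigma(\theta)+o_{\PP}(1))\rho_T$ of $m$. Thinness gives $\ell(\theta)\le\kappa$, and hence $A\subset V_\kappa$.
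\end{proof}

\section{Concluding reflections on optimality}\label{sec:concl}

The shortened intervals are not a recommendation for practice, since they gain only on a null set. They show what the pointwise requirement \eqref{eq:acc} can certify. It fixes the leading constant of the length almost everywhere, and the possible size of the exceptional set is decided by additive combinatorics.

We have not computed $D(\kappa)$ for $\kappa\ge(1+\sqrt5)/4$. The formula of Theorem~\ref{thm:D}(i) must fail eventually, because it tends to $\log2/\log3$ while $D(\kappa)\to1$. We do not know where it first fails. By Theorem~\ref{thm:D}(ii), finding the order of $1-D(\kappa)$ near $\kappa=1$ would determine the order of $\log(N/r_3(N))$.

\appendix
\section{Some definitions and quoted results}\label{appA}

The MDP in Assumption~\ref{ass}(v) is the large deviation principle for $a_T(\est-\theta)$ with speed $b_T$. We use only its upper bound: for closed $H\subset\R^d$,
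\[
\limsup_{T\to\infty}\frac1{b_T}\log\PP_\theta\big(a_T(\est-\theta)\in H\big)\le-\inf_HI_\theta^M .
\]
The standard facts on dimension that we use can be found in \cite{Fa}. They include countable stability, invariance under $C^1$ diffeomorphisms, and the inequality $\dimH(A\times Y)\ge\dimH A+\dimH Y$. They also include the bound on packing dimension by the supremum of the upper box dimensions in a countable cover.

A \emph{gallery} is a nonempty family $\mathcal G$ of nonempty compact subsets of $[0,1]$ with two properties. It is closed in the Hausdorff metric. Whenever $A\in\mathcal G$, $v\in\R$ and $a\ge1$, it contains every nonempty compact subset of $(aA+v)\cap[0,1]$.

\begin{theorem}[{\cite[Theorem~5.1]{Fu}, in the form of \cite[Theorem~2.3]{FShY}}]\label{thm:furst}
Let $N_k$ be the largest number of half-open dyadic intervals of length $2^{-k}$ met by one member of a gallery $\mathcal G$. Let $\Delta=\limsup_kk^{-1}\log_2N_k$. Then some $A\in\mathcal G$ has $\dimH A=\Delta$.
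\end{theorem}

A set $A\subset\R$ \emph{$\eps$-avoids three-term progressions} if every progression $\{p,p+\delta,p+2\delta\}$ with $\delta>0$ has a term at distance at least $\eps\delta$ from $A$. Let $\mathsf d(3,\eps)$ be the supremum of the Hausdorff dimensions of such sets.

\begin{theorem}[{\cite[Theorem~1.1(a),(b)]{FShY}}]\label{thm:fsy}
Let $0<\eps<1/12$, $M=\lfloor1/(12\eps)\rfloor$ and $M'=\lfloor1/\eps+1\rfloor$. Then
\[
\frac{\log r_3(M)}{\log(12M)}\le\mathsf d(3,\eps)\le\frac12\Big(1+\frac{\log(r_3(M')+1)}{\log M'}\Big).
\]
\end{theorem}

\section{Auxiliary proofs}\label{appB}

\begin{proof}[Measurability of \eqref{eq:chainCI}]
For closed $F\subset\Theta$ and open $O\subset\R$, the set
\[
\{(v,\theta)\in\R^d\times F:\ |v-\theta|_\theta\le\lambda\rho_T,\ J(\theta)\in O\}
\]
is $\sigma$-compact, and so is its projection on the first factor. Hence the event $\{J(C_T^\lambda\cap F)\cap O\ne\emptyset\}$ belongs to $\mathcal F_T$. Taking $O=\R$ shows that $\widehat n$ is measurable. Taking half-lines shows that the endpoints are.
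\end{proof}

\begin{lemma}\label{lem:equiv}
Let $1/2<\kappa<1$ and $\eps=(1-\kappa)/(2\kappa)$. A set $A\subset\R$ is $\kappa$-thin if and only if it $\eps$-avoids three-term progressions.
\end{lemma}

\begin{proof}
We have $\eps<1/2$ and $2\kappa-1=(1-2\eps)/(1+2\eps)$. By \eqref{eq:gaps}, thinness fails exactly when $A$ contains points $y<x<z$ whose gaps $g_1=x-y$ and $g_2=z-x$ satisfy
\begin{equation}\label{eq:near}
|g_1-g_2|<2\eps(g_1+g_2).
\end{equation}
Suppose that each term of a progression with difference $\delta$ is at distance less than $\eps\delta$ from a point of $A$. These three points have both gaps in $((1-2\eps)\delta,(1+2\eps)\delta)$, so \eqref{eq:near} holds.

Conversely, given \eqref{eq:near}, put $\delta=(g_1+g_2)/2$ and $p=y+(g_1-g_2)/4$. The terms $p$, $p+\delta$, $p+2\delta$ are at distance $|g_1-g_2|/4<\eps\delta$ from $y$, $x$, $z$, respectively.
\end{proof}

\end{document}
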